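# Greedy Soft Projections: The Worst-Case Error of the Last Iterate Is of Order $t^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz and Singer train a label ranker by successive soft projections onto polyhedra. They prove convergence when each iteration selects the example that increases the dual objective the most. We determine the worst-case rate of the ranker that this procedure holds after $t$ iterations. Suppose that there are $m$ examples of bounded norm and that the trade-off parameter is $C$. Standard arguments bound the duality gap by $O((mC)^2t^{-1})$ for the best iterate, but only by $O((mC)^2t^{-1/2})$ for the last one. We prove that, after $O(m\log m)$ initial iterations, every iterate has gap $O((mC)^2t^{-2/3})$. We then show that this bound is tight up to a constant factor. For every fixed $\varepsilon\in(0,1)$, every large $t$, and every prescribed value of $mC$ between $t^{\varepsilon}$ and $t$, we construct a training set with at most $t^\varepsilon$ examples on which the primal error is $\Omega((mC)^2t^{-2/3})$ at some iteration after the $t$th. The training set defines an ordinary binary support vector machine without a bias term.

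## 1. Introduction

Consider a topic ranker that is retrained every night by a dual ascent method. When the allotted time runs out, the current weight vectors are deployed. The dual objective has improved on every iteration. The quality of the ranker, however, is measured by the primal objective, which can move in either direction. We would like to know how much can be lost by stopping at an unlucky moment.

We study this question for the procedure of Shalev-Shwartz and Singer (2006). Each of its iterations optimizes all the dual variables of one example, using their soft projection algorithm SOPOPO. Their convergence theorem assumes the *greedy* rule, which selects the example with the largest dual increase, and it gives no rate. They also observe experimentally that the dual increase becomes very small compared with the duality gap, and they leave this phenomenon for future work.

We give matching worst-case bounds for the greedy procedure. They are stated in terms of a scale $\Lambda$, which is $O(mC)$ for $m$ examples of bounded norm and weight $C$.

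* **Upper bound.** For every $t\ge 4m\ln(23m)$, the duality gap after $t$ iterations is at most $14\Lambda^2t^{-2/3}$ (Thm. 6). The bound does not depend on the dimension or on the targets.
* **Lower bound.** The order $\Lambda^2t^{-2/3}$ is attained by the primal error itself, at an iteration between $t$ and $O(t)$ (Thm. 8). The training set depends on $t$. It has two labels, unit margins, equal weights and at most $t^\varepsilon$ examples, and $mC$ may be anywhere in $[t^\varepsilon,t]$. Hence the exponent cannot be improved even at the price of a factor polynomial in $m$.
* **Rebound of the dual increase.** Over $n$ iterations the dual increase can grow by a factor of order $n^{2/3}$, and by no more (Corollary 5 and Thm. 8).

For an illustration, take $mC=t^{2/3}$ and divide the objective by $mC$, so that it becomes a regularized average loss. On our training set, one of the first $t$ iterates has error $O(t^{-1/3})$. A later iterate has error bounded below by a constant.

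Sec. 2 describes the setting and earlier work. The upper bound is derived in Sec. 3, and the training set that attains it is built in Sec. 4. Sec. 5 contains closing remarks. Two technical proofs are placed in the appendices.

## 2. Problem Setting

Vectors are written in bold face, $[m]=\{1,\dots,m\}$, and $(a)_+=\max\{0,a\}$. We use the general form of the label ranking problem given in Sec. 4 of Shalev-Shwartz and Singer (2006). Example $i\in[m]$ consists of vectors $\mathbf a^{i,j}$ and targets $b^{i,j}$ for $j\in[k_i]$, together with a weight $C_i>0$. The primal objective is

$$P(\mathbf w)=\frac12\|\mathbf w\|^2+\sum_{i=1}^m C_i\max_{j\in[k_i]}\big(b^{i,j}-\mathbf w\cdot\mathbf a^{i,j}\big)_+ . \tag{1}$$

In label ranking, $j$ runs over the edges $(r,s)$ of a preference graph and $b^{i,j}=\gamma^i_r-\gamma^i_s$. The vector $\mathbf a^{i,j}$ holds the instance $\mathbf x^i$ in block $r$ and $-\mathbf x^i$ in block $s$.

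The case $k_i=1$, $b^{i,1}=1$, $C_i=C$ is the binary support vector machine without a bias term, which we call the *binary SVM*. Every binary SVM is a ranking problem with two labels: take $\mathbf x^i=\mathbf a^{i,1}/\sqrt2$ and $\boldsymbol\gamma^i=(1,0)$.

Let $A_i$ be the matrix with columns $\mathbf a^{i,j}$, and let $\mathbf b_i$ be the vector of targets of example $i$. The dual variables of this example range over $S_i=\{\boldsymbol\lambda_i\ge \mathbf 0:\sum_j\lambda_{i,j}\le C_i\}$. The dual objective is

$$D(\boldsymbol\lambda)=\sum_i\mathbf b_i\cdot\boldsymbol\lambda_i-\frac12\|\mathbf w(\boldsymbol\lambda)\|^2,\qquad \mathbf w(\boldsymbol\lambda)=\sum_iA_i\boldsymbol\lambda_i . \tag{2}$$

The two problems have the same optimal value, $P^\star=D^\star$.

The *greedy procedure* starts from $\boldsymbol\lambda^0=\mathbf 0$. Iteration $t=0,1,\dots$ obtains $\boldsymbol\lambda^{t+1}$ from $\boldsymbol\lambda^t$ by maximizing $D$ over the variables of one example, chosen so that the increase is largest. Ties may be broken arbitrarily. We write

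$$\mathbf w^t=\mathbf w(\boldsymbol\lambda^t),\quad D^t=D(\boldsymbol\lambda^t),\quad \Delta_t=D^{t+1}-D^t,\quad c_t=\sqrt{2\Delta_t},\quad \Gamma_t=P(\mathbf w^t)-D^t .$$

The duality gap $\Gamma_t$ is the sum of the primal error $P(\mathbf w^t)-P^\star$ and the dual error $D^\star-D^t$.

Finally, let $L>0$ be an upper bound on the diameters of the sets $A_iS_i$, and put $\Lambda=mL$. One may always take $L=2\max_{i,j}C_i\|\mathbf a^{i,j}\|$. For a binary SVM one may take $L=C\max_i\|\mathbf a^{i,1}\|$.

**Related Work** Dual errors of order $1/t$ for SVM decomposition methods were established by Hush et al. (2006) and List and Simon (2007). Hush et al. (2006) and List et al. (2007) also studied how dual accuracy translates into primal accuracy. The general translation loses a square root, and it yields the rate $t^{-1/2}$ for the last iterate. To our knowledge, this was the best bound for the greedy procedure that does not involve condition numbers of the data.

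For random selection, Shalev-Shwartz and Zhang (2013) and Lacoste-Julien et al. (2013) proved expected gaps of order $1/t$ for averaged or suitably selected iterates. Our Lemma 2, and the bound on the best iterate, follow their reasoning and are not new. Greedy rules were analyzed by Nutini et al. (2015), Stich et al. (2017) and Karimireddy et al. (2019), with an emphasis on the objective that the method improves monotonically. Gladin and Ibodova (2026) treat the cyclic order for SVM duals. We know of no earlier proof of either side of the $t^{-2/3}$ rate.

Two of our arguments have precedents in other settings. The potential in Lemma 4 compares a sum of squared step sizes with a sum of step sizes. This is in the spirit of the analysis of matching pursuit by DeVore and Temlyakov (1996). The recursion over suffix averages in the proof of Thm. 6 adapts a device that Shamir and Zhang (2013) used for the last iterate of stochastic gradient descent.

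## 3. Bounding the Last Iterate

The derivation has three steps. We first bound the gap in terms of $c_t$, and recall that the dual error is $O(\Lambda^2/t)$. These facts imply that $c_s=O(\Lambda/t)$ for some $s\le t$. We next show that a small value of $c_s$ limits the total progress of all the iterations that follow. Last, we deduce that $c_t$ exceeds $c_s$ by a factor of at most $O(t^{1/3})$.

### 3.1 A single iteration

For two feasible points $\boldsymbol\lambda$ and $\boldsymbol\lambda'$, define the displacement and the linear gain of example $i$ by

$$\mathbf u_i=A_i(\boldsymbol\lambda_i'-\boldsymbol\lambda_i),\qquad \phi_i(\boldsymbol\lambda;\boldsymbol\lambda'_i)=\big(\mathbf b_i-A_i^{\top}\mathbf w(\boldsymbol\lambda)\big)\cdot(\boldsymbol\lambda_i'-\boldsymbol\lambda_i).$$

Expanding Eq. (1) and Eq. (2) gives

$$D(\boldsymbol\lambda')-D(\boldsymbol\lambda)=\sum_i\phi_i(\boldsymbol\lambda;\boldsymbol\lambda'_i)-\frac12\Big\|\sum_i\mathbf u_i\Big\|^2, \tag{3}$$

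$$\Gamma_t=\sum_i\max_{\boldsymbol\lambda_i'\in S_i}\phi_i(\boldsymbol\lambda^t;\boldsymbol\lambda_i'). \tag{4}$$

Every summand in Eq. (4) is non-negative.

**Lemma 1** *The following hold for every $t$.*

*(a) For all $i$ and $\boldsymbol\lambda_i'\in S_i$, the gain $\phi_i(\boldsymbol\lambda^t;\boldsymbol\lambda_i')$ is at most $(c_t^2+\|\mathbf u_i\|^2)/2$, and also at most $c_t\max\{c_t,\|\mathbf u_i\|\}$.*

*(b) $\|\mathbf w^{t+1}-\mathbf w^t\|\le c_t$.*

*(c) $\Gamma_t\le m(c_t^2+L^2)/2$. If $c_t\le L$, then $\Gamma_t\le\Lambda c_t$.*

**Proof** Move the variables of example $i$ a fraction $\theta\in[0,1]$ of the way to $\boldsymbol\lambda_i'$. By Eq. (3) and the greedy rule,

$$\theta\phi_i-\theta^2\|\mathbf u_i\|^2/2\le c_t^2/2 .$$

The choice $\theta=1$ gives the first bound in (a), and also the second when $\|\mathbf u_i\|\le c_t$. When $\|\mathbf u_i\|>c_t$, take $\theta=c_t/\|\mathbf u_i\|$, or let $\theta\to0$ if $c_t=0$.

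For the update that is actually performed, the left-hand side is maximized over $[0,1]$ at $\theta=1$. Hence $\phi_i\ge\|\mathbf u_i\|^2$ and $\Delta_t\ge\|\mathbf u_i\|^2/2$, which is (b). Part (c) follows from (a), Eq. (4) and $\|\mathbf u_i\|\le L$. ∎

In particular, if $c_t=0$ then $\boldsymbol\lambda^t$ is optimal and all later values $c_s$ vanish. The next lemma is the standard dual rate. Appendix A proves it with the constants that we use.

**Lemma 2** *Let $t_0=m+\lceil m\ln(3m)\rceil$. For all $t>t_0$ we have $D^\star-D^t\le 2\Lambda^2/(t-t_0)$.*

### 3.2 A window of iterations

Fix an iteration $t$ with $c_t>0$. For $\tau\le t$ define

$$X_\tau=\sum_{s=\tau}^tc_s,\qquad Q_\tau=\sum_{s=\tau}^tc_s^2=2(D^{t+1}-D^\tau),\qquad V_\tau=Q_\tau^2/X_\tau .$$

We call $\tau$ a *record* if $c_\tau\le c_s$ for all $s\in[\tau,t]$. The index $t$ is itself a record, and $V_t=c_t^3$.

**Lemma 3** *Every $\tau\le t$ satisfies $Q_\tau\le(t-\tau+1)(c_\tau^2+L^2)$. Every record $\tau$ satisfies $Q_\tau\le2c_\tau X_\tau$.*

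**Proof** Apply Eq. (3) to $\boldsymbol\lambda^\tau$ and $\boldsymbol\lambda^{t+1}$. It gives

$$Q_\tau/2\le\sum_i\phi_i(\boldsymbol\lambda^\tau;\boldsymbol\lambda_i^{t+1}).$$

Only examples selected during iterations $\tau,\dots,t$ contribute to the sum. There are at most $t-\tau+1$ of them, so the first claim follows from Lemma 1(a).

For such an example $i$, let $X^{(i)}$ be the sum of $c_s$ over the iterations of the window that select it. Lemma 1(b) gives $\|\mathbf u_i\|\le X^{(i)}$. If $\tau$ is a record, then also $c_\tau\le X^{(i)}$. Therefore $\phi_i\le c_\tau X^{(i)}$ by Lemma 1(a). Summing over $i$ proves the second claim. ∎

The second inequality forces $V$ to be almost monotone along the records.

**Lemma 4** *If $\tau\le\sigma$ are records, then $V_\sigma\le e^{1/4}V_\tau\le2.6\,c_\tau Q_\tau$.*

**Proof** Let $\tau<\tau'$ be consecutive records. Any minimizer of $c_s$ over $(\tau,t]$ is a record, so $c_s\ge c_{\tau'}$ throughout this range. By Lemma 3,

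$$Q_{\tau+1}-Q_{\tau'}\;\ge\; c_{\tau'}(X_{\tau+1}-X_{\tau'})\;\ge\;\frac{Q_{\tau'}}{2X_{\tau'}}(X_{\tau+1}-X_{\tau'}).$$

It follows that

$$\frac{Q_{\tau+1}}{Q_{\tau'}}\ge\frac12\Big(1+\frac{X_{\tau+1}}{X_{\tau'}}\Big)\ge\sqrt{\frac{X_{\tau+1}}{X_{\tau'}}},$$

that is, $V_{\tau'}\le V_{\tau+1}$.

Next put $n=t-\tau+1\ge2$ and $y=c_\tau/X_\tau$. Since $\tau$ is a record, $y\le1/n$, and Lemma 3 gives $c_\tau^2/Q_\tau\ge y/2$. Thus

$$\frac{V_{\tau+1}}{V_\tau}=\frac{(1-c_\tau^2/Q_\tau)^2}{1-y}\le\frac{(1-y/2)^2}{1-y}=1+\frac{y^2}{4(1-y)}\le1+\frac1{4n(n-1)} .$$

Distinct records have distinct values of $n$, and $\sum_{n\ge2}1/(4n(n-1))=1/4$. Multiplying over consecutive records proves the first inequality. The second follows from $Q_\tau/X_\tau\le2c_\tau$ and $2e^{1/4}<2.6$. ∎

**Corollary 5** *For all $s\le t$ we have $\Delta_t\le5(t-s+1)^{2/3}\Delta_s$.*

**Proof** We may assume that $c_t>0$. Let $n=t-s+1$, and let $\tau$ minimize $c_\tau$ over $[s,t]$. Then $\tau$ is a record. Lemma 3 and the Cauchy–Schwarz inequality give $Q_\tau\le2c_\tau\sqrt{nQ_\tau}$, so $Q_\tau\le4nc_\tau^2$. By Lemma 4, $c_t^3\le10.4\,n\,c_\tau^3\le10.4\,n\,c_s^3$. Finally, $10.4^{2/3}<5$. ∎

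### 3.3 Combining the estimates

**Theorem 6** *For every problem of the form (1) and every $t\ge4m\ln(23m)$, the greedy procedure satisfies*

$$\Gamma_t\le\frac{14\,\Lambda^2}{t^{2/3}}\qquad\text{and}\qquad\min_{s\le t}\Gamma_s\le\frac{6\,\Lambda^2}{t}.$$

**Proof** We may assume that $c_t>0$. The hypothesis implies $t\ge4t_0\ge8m$. By Lemma 2, $Q_{\lceil t/2\rceil}\le16\Lambda^2/t$, and this sum has at least $t/2$ terms. Let $\tau$ be the index of a smallest term. Then $\tau$ is a record and $c_\tau\le6\Lambda/t\le L$. Lemma 1(c) now gives the second claim.

Put $B=6.3\,\Lambda t^{-2/3}$. By Lemma 4, every record $\sigma\ge\tau$ satisfies

$$V_\sigma\le2.6\cdot\frac{6\Lambda}t\cdot\frac{16\Lambda^2}t\le B^3. \tag{5}$$

In particular $c_t\le B$. If $c_t\le L$, then $\Gamma_t\le\Lambda B$ and we are done.

Suppose that $c_t>L$, so that also $B>L$. Let $\sigma\ge\tau$ be the last index before $t$ with $c_\sigma\le L$. It is a record. With $n=t-\sigma\ge1$, we have $Q_\sigma\ge nL^2$ and $X_\sigma\le\sqrt{2nQ_\sigma}$. Hence $V_\sigma\ge nL^3/\sqrt2$, and Eq. (5) gives $n\le\sqrt2(B/L)^3$.

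Let $M_s=Q_s/(t-s+1)$. The first part of Lemma 3 says that $c_s^2\ge M_s-L^2$. For $s<t$ we substitute this in

$$(t-s+1)M_s=c_s^2+(t-s)M_{s+1}$$

and obtain $M_{s+1}\le M_s+L^2/(t-s)$. Since $M_\sigma\le2L^2$, it follows that $c_t^2=M_t\le L^2(3+\ln n)$. By Lemma 1(c),

$$\Gamma_t\le\frac{\Lambda L}2(4+\ln n)\le\Lambda L\Big(2.2+1.5\ln\frac BL\Big)\le2.2\,\Lambda B\le14\Lambda^2t^{-2/3}. \qquad ∎$$

## 4. From the Bound to a Training Set That Attains It

To attain the bound, the step length must grow by a factor of order $t^{1/3}$ over $t$ iterations. We first explain the mechanism informally.

The run consists of stages, numbered downwards from $J$. In stage $j$ the procedure alternates between two nearly opposite examples, which we call pair $j$. Consecutive updates almost cancel, but they cause a slow drift in a direction $\mathbf f_j$. The drift raises the loss of every pair that is still waiting, from $r_j$ to a slightly larger level $r_{j-1}$. The next stage therefore takes longer steps.

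When the drift has gone far enough, another example, called a *stopper*, becomes active. It holds $\mathbf w\cdot\mathbf f_j$ in place and absorbs the rest of the drift in its own dual variable. Later pairs push back along $-\mathbf f_j$, and the stopper compensates by releasing what it has absorbed.

Each stage must last long enough to supply all the later ones. For levels $r_j\propto j^{-\kappa}$, this requirement makes the total dual mass of stages $j,j-1,\dots$ proportional to $j^{2\kappa}$. The number of their iterations is then proportional to $j^{3\kappa}$. The level thus grows like the cube root of the length of the run.

### 4.1 The training set

Fix an integer $\kappa\ge5$. In this section and in Appendix B, constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\kappa$. We use two further constants, $K$ and $j_0$, which are sufficiently large in terms of $\kappa$. The estimates that determine $K$ and $j_0$ have constants independent of both. The integer $J$ is sufficiently large in terms of all three.

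Let $R>0$ be a scale. Define levels $r_j=Rj^{-\kappa}$. Define masses by $W_1=R$ and

$$d_j=\frac{2\kappa}j\big(1+j^{-1/2}\big)W_{j-1},\qquad W_j=W_{j-1}+d_j\qquad(j\ge2). \tag{6}$$

Since $\sum_jj^{-3/2}$ converges, $W_j=\Theta(Rj^{2\kappa})$ and $d_j=\Theta(Rj^{2\kappa-1})$. For $j_0\le j\le J$ let

$$p_j=j^{-2},\qquad H_j=j^2\Big(r_j-\frac{r_{j-1}}2-\frac{r_j}j\Big),\qquad q_j=\frac{r_{j-1}-r_j}{H_j},\qquad\nu_j=\sqrt{\frac{r_j}{j\,d_j}} .$$

From $r_{j-1}=r_j(1+\kappa/j+O(j^{-2}))$ we get

$$\frac{j^2r_j}3\le H_j\le\frac{j^2r_j}2\le\frac R2,\qquad q_j=\frac{2\kappa}jp_j\big(1+O(1/j)\big),\qquad\nu_j^2=O(j^{-3\kappa}). \tag{7}$$

Set $C=KW_J/J$ and $\eta=(JC)^{-1/2}$. We require that

$$r_J\le1\qquad\text{and}\qquad JC\ge J^5 . \tag{8}$$

Then $\eta\le J^{-5/2}$ and $\eta R=O(\sqrt R\,J^{-\kappa})=O(J^{-\kappa/2})$. Hence

$$\eta(1+R)\le J^{-2}. \tag{9}$$

Let $\mathbf g$ and $\mathbf e_j,\mathbf f_j,\mathbf h_j$, for $j_0\le j\le J$, be orthonormal vectors. Our binary SVM has trade-off parameter $C$ and the following examples.

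1. There are $2J$ *anchors*, each equal to $\eta\mathbf g$.
2. For each $j$ there is a *stopper* $-\mathbf f_j+\eta(1+H_j)\mathbf g$.
3. For each $j$ there is a *pair*
$$\mathbf a_j^\pm=\pm\mathbf e_j+\nu_j\mathbf h_j+p_j\mathbf f_j-\sum_{i>j}q_i\mathbf f_i+\eta(1-r_J)\mathbf g .$$
4. There are $J$ further copies of $\mathbf a^+_{j_0}$, which we count as members of pair $j_0$.

The anchors supply the offsets that allow all the margins to equal one. The copies turn the final level into a large total loss.

We have $3J\le m\le6J$, and all norms are at most 2. Moreover $\|\mathbf a_j^\pm\|^2=1+O(j^{-4})$. These norms strictly decrease with $j$, because $p_{j-1}^2-p_j^2\ge j^{-5}>\nu_j^2$.

### 4.2 The course of the run

The *residual* of an example $\mathbf a$ is $1-\mathbf w\cdot\mathbf a$. Its *score* is $\sqrt{2\Delta}$, where $\Delta$ is the dual increase that its update would yield. The greedy rule selects an example of largest score.

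An update is *unobstructed* if adding $(1-\mathbf w\cdot\mathbf a)/\|\mathbf a\|^2$ to the dual variable keeps that variable in $[0,C]$. An unobstructed update sets the residual to zero, and its score is $|1-\mathbf w\cdot\mathbf a|/\|\mathbf a\|$. An obstructed update has a smaller score. An example with a zero variable and a non-positive residual has score zero.

Let $\alpha_j$ be the sum of the dual variables of pair $j$. *Stage $j$* begins with the first update of pair $j$, and ends just before the first update of pair $j-1$.

**Lemma 7** *Assume Eq. (8). In every greedy run, the first $J$ iterations update anchors and $c_J\le r_J$. The run then passes through stages $J,J-1,\dots,j_0+1$ in this order, and each of them ends.*

*Every update of pair $j$ in stage $j$ raises $\alpha_j$ by at most $3r_j$. At the end of the stage $\alpha_j=d_j(1+O(1/j))$, and each member of pair $j-1$ has a zero variable and residual $r_{j-1}(1+O(j^{-2}))$.*

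The proof is an induction over the iterations, and is given in Appendix B.

### 4.3 Analysis of the error

**Theorem 8** *For every $\varepsilon\in(0,1)$ there is a constant $c>0$ such that the following holds for all sufficiently large $t$ and all $N\in[t^\varepsilon,t]$. There is a binary SVM with $m\le t^\varepsilon$ examples of norm at most 2, and with $mC=N$, on which every greedy run has an iteration $T\in[t,t/c]$ with*

$$P(\mathbf w^T)-P^\star\ge\frac{c\,N^2}{t^{2/3}}\qquad\text{and}\qquad\Delta_T\ge c\,t^{2/3}\min_{s<T}\Delta_s>0 .$$

For this problem we may take $\Lambda=2N$. Thus Thm. 6 and Corollary 5 are both tight up to constant factors.

**Proof** Take $\kappa=\max\{5,\lceil2/\varepsilon\rceil\}$ and $J=\lceil K_1t^{1/(3\kappa)}\rceil$, where $K_1$ is a large constant. This determines $m\le6J\le t^\varepsilon$. Choose $R$ so that $mC=N$. Then $JC\in[N/6,N/3]$ and

$$R=\Theta(NJ^{-2\kappa}).$$

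We check Eq. (8). Since $N\le t$, we have $r_J=O(K_1^{-3\kappa})\le1$ for large $K_1$. Also $JC\ge t^\varepsilon/6\ge J^5$ for large $t$, because $5/(3\kappa)<\varepsilon$.

Let $T$ be the iteration that first updates pair $j_0$. By Lemma 7, stage $j$ has at least $d_j/(6r_j)=\Omega(j^{3\kappa-1})$ iterations. Summing over the stages gives $T=\Omega(J^{3\kappa})$, which is at least $t$ for large $K_1$. We now fix $K_1$, so that $R=\Theta(Nt^{-2/3})$.

At $\mathbf w^T$, each of the $J$ copies has a zero variable and a residual of at least $r_{j_0}/2=\Omega(R)$. Each therefore contributes $\Omega(CR)$ to Eq. (4), and

$$\Gamma_T=\Omega(JCR)=\Omega(N^2t^{-2/3}).$$

Since $m\log m=o(t)$, Lemma 2 bounds the dual error at iteration $T$ by $O(N^2/t)$. Subtracting it from the gap proves the first inequality. Comparing the lower bound on $\Gamma_T$ with Thm. 6 shows that $T=O(t)$.

Finally, $c_T=\Omega(R)$ while $0<c_J\le RJ^{-\kappa}$. Hence $\Delta_T/\Delta_J=\Omega(J^{2\kappa})=\Omega(t^{2/3})$. ∎

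## 5. Discussion

We have shown that the worst-case error of the last greedy iterate has order $\Lambda^2t^{-2/3}$, once the first $O(m\log m)$ iterations are over. The upper bound covers all the polyhedra that arise in label ranking. The lower bound needs only half-spaces.

The results bear on the use of the dual increase as a stopping criterion. Under the greedy rule, an increase $\Delta_t\le L^2/2$ certifies a gap of at most $\Lambda\sqrt{2\Delta_t}$ for the *current* iterate. This certificate does not carry over to later iterates, since the increase can rebound by a polynomial factor. The loss is easy to avoid: one stores the iterate with the smallest $\Delta_s$ seen so far. By the proof of Thm. 6, its gap is at most $6\Lambda^2/t$.

Several questions remain. Our training set depends on $t$, and its size grows like a small power of $t$. We have not determined the largest rebound for a fixed number of examples. The construction relies on stoppers that are inactive at first, so the exponent may be different when all the constraints are equalities. It would also be interesting to treat SVMs with a bias term, where two examples must be updated together.

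## Appendix A. Proof of Lemma 2

Write $\epsilon_t=D^\star-D^t$, so that $\epsilon_t\le\Gamma_t$. Some iteration $s\le m$ selects an example $i$ that was selected before. Let $\boldsymbol\lambda^{s'}$ be the point just after the previous update of this example. That update was optimal, so $\phi_i(\boldsymbol\lambda^{s'};\cdot)\le0$ on $S_i$. Since $\boldsymbol\lambda^s_i=\boldsymbol\lambda^{s'}_i$,

$$\phi_i(\boldsymbol\lambda^s;\boldsymbol\lambda_i')=\phi_i(\boldsymbol\lambda^{s'};\boldsymbol\lambda_i')-(\mathbf w^s-\mathbf w^{s'})\cdot\mathbf u_i\le\Lambda L .$$

Thus $\Delta_s\le\Lambda L$, and Lemma 1(c) gives $\epsilon_m\le\epsilon_s\le3\Lambda^2/2$.

Lemma 1(c) also gives $\Delta_t\ge\epsilon_t/m-L^2/2$ for all $t$. Equivalently,

$$\epsilon_{t+1}-\frac{mL^2}2\le\Big(1-\frac1m\Big)\Big(\epsilon_t-\frac{mL^2}2\Big).$$

After $\lceil m\ln(3m)\rceil$ further iterations we reach $\epsilon_{t_0}\le mL^2=\Lambda L$.

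For $t\ge t_0$ we therefore have $\epsilon_t\le\Lambda c_t$. This follows from Lemma 1(c) if $c_t\le L$, and from $\epsilon_t\le\Lambda L$ otherwise. Hence $\epsilon_{t+1}\le\epsilon_t-\epsilon_t^2/(2\Lambda^2)$. As long as the errors are positive, $1/\epsilon_t$ grows by at least $1/(2\Lambda^2)$ per iteration, which proves the lemma. ∎

## Appendix B. Proof of Lemma 7

Let $\beta_j$ be the dual variable of stopper $j$, and put

$$y_j=\mathbf w\cdot\mathbf e_j,\qquad z_j=\mathbf w\cdot\mathbf f_j,\qquad\omega=\mathbf w\cdot\mathbf g-1/\eta,\qquad\delta_j=r_j/j^2 .$$

Eq. (2) gives $\mathbf w\cdot\mathbf h_j=\nu_j\alpha_j$ and

$$z_j=p_j\alpha_j-q_j\sum_{l<j}\alpha_l-\beta_j . \tag{10}$$

An anchor has residual $-\eta\omega$. Stopper $j$ has residual $z_j-H_j-\eta(1+H_j)\omega$. The residuals of $\mathbf a_j^\pm$ are $\mu_j\mp y_j$, where

$$\mu_j=r_J-\eta(1-r_J)\omega+\sum_{i>j}q_iz_i-p_jz_j-\nu_j^2\alpha_j . \tag{11}$$

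**The first iterations.** Suppose that $k<J$ anchors have variable $C$ and that all other variables are zero. Since $\eta^2C=1/J$, the anchors have residual $1-k/J$. Updating an unused anchor sets its variable to $C$ and increases the dual by

$$C(1-k/J)-\frac C{2J}\ge\frac C{2J}>\frac12 .$$

A used anchor yields no increase. Every other example has residual at most 1 and norm at least 1, so it yields at most $1/2$. Hence the first $J$ iterations set $J$ anchors to $C$.

At this point $\omega=0$, the stoppers have negative residuals, and all pairs have residual $r_J$. Pair $J$ has the smallest norm, so it is selected next, and $c_J\le r_J$.

**The invariant.** We show that the following statements hold after every iteration of stage $j$, for $j_0<j\le J$.

* **(I1)** Pairs and stoppers with index below $j$ have zero variables. All updates since iteration $J$ were unobstructed, and the only pair updated in this stage is pair $j$.
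* **(I2)** $|\omega|\le6r_j$, and $|z_i-H_i|\le4r_j$ for $i>j$. Also $z_j\le H_j+4r_j$, and if $\beta_j>0$ then $z_j\ge H_j-r_j$.
* **(I3)** For $i>j$, $\alpha_i=d_i(1+O(1/i))$ and $|y_i|=r_{i-1}/2+O(\delta_i)$. Also $\alpha_j\le d_j(1+O(1/j))$.

The constants in (I3) are those produced in Step 3 below. They come from the explicit bounds in (I2), so they do not grow during the induction. For large $j_0$, (I3) implies $\alpha_i\le2d_i$ for all $i\ge j$.

The invariant clearly holds after the first update of pair $J$. Assume that it holds now. We note that $z_j\ge0$, by Eq. (10) if $\beta_j=0$ and by (I2) otherwise.

**Step 1: the relevant updates are unobstructed.** Let $i>j$. By (I3),

$$\sum_{l<i}\alpha_l\le W_{i-1}+O\Big(\sum_{l<i}d_l/l\Big)=W_{i-1}\big(1+O(1/i)\big).$$

Eq. (6) and Eq. (7) then give

$$p_i\alpha_i-q_i\sum_{l<i}\alpha_l\;\ge\; p_id_i\Big(1-\frac1{1+i^{-1/2}}-O(1/i)\Big)\;\ge\;\frac{p_id_i}{2\sqrt i}\;\ge\;2R .$$

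Since $|z_i|\le R$, Eq. (10) yields $R\le\beta_i\le3p_id_i$. Similarly $\beta_j\le2p_jd_j$.

Take $K$ large enough that $C\ge4d_i$ for all $i\le J$. Then all variables of pairs and stoppers are at most $C/2$, and each can be raised by $5r_j\le R$. The variable of a stopper $i>j$ can also be lowered by this amount.

By (I2) and Eq. (9), stoppers $i>j$ have residuals of absolute value at most $5r_j$. Their updates are thus unobstructed. The same holds for stopper $j$ when its residual is positive, and for any member of a pair whose residual lies in $[0,5r_j]$.

The sum of the anchor variables equals

$$JC+\frac\omega\eta-(1-r_J)\sum_i\alpha_i-\sum_i(1+H_i)\beta_i .$$

Here $H_i\beta_i\le2r_id_i$ and $\sum_ir_id_i=O(r_JW_J)$. Both sums in the display are therefore $O(W_J)=O(JC/K)$. Also $|\omega|/\eta\le\eta R\cdot JC\le C/J$.

For large $K$, the average of the $2J$ anchor variables lies in $[C/4,3C/4]$. So some anchor can be raised by $|\omega|/\eta$, and some anchor can be lowered by this amount. The best anchor score is $|\omega|$, and it is attained only by unobstructed updates.

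**Step 2: the residuals of the pairs.** Put $\pi=p_j(H_j-z_j)$. By (I2), $\pi\ge-4\delta_j$. If $\alpha_j\ge d_j/2$, then $p_j\alpha_j>H_j+4r_j$, so Eq. (10) forces $\beta_j>0$. Consequently

$$\pi\ge-O(\delta_j),\qquad\text{and}\qquad\pi=O(\delta_j)\ \text{ whenever }\alpha_j\ge d_j/2 . \tag{12}$$

We have $\sum_{i>j}q_iH_i=r_j-r_J$ and $\sum_{i>j}q_i=O(j^{-2})$. Substituting (I2) in Eq. (11) gives

$$\mu_j=r_j-p_jz_j-\nu_j^2\alpha_j+O(\delta_j)=\frac{r_{j-1}}2+\frac{r_j}j\Big(1-\frac{\alpha_j}{d_j}\Big)+\pi+O(\delta_j). \tag{13}$$

In particular $r_j/3\le\mu_j\le r_j+O(\delta_j)$.

By (I1), all members of pairs $l<j$ have exactly the same residual, namely

$$F=r_j+q_jz_j+O(\delta_j)=r_{j-1}-\frac{q_j}{p_j}\pi+O(\delta_j). \tag{14}$$

Thus $r_j/2\le F\le2r_j$.

For $i>j$, the computation of Eq. (13), combined with (I3), gives $\mu_i=r_{i-1}/2+O(\delta_j)$. Both residuals of pair $i$ therefore have absolute value at most

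$$|\mu_i|+|y_i|\le r_j+O(\delta_j). \tag{15}$$

It remains to treat pair $j$. Its most recently updated member had residual zero immediately after that update. Since then, only anchors and stoppers were updated. During this time $y_j$ and $\alpha_j$ did not change, while $\omega$ and each $z_i$ with $i>j$ changed by $O(r_j)$.

The coordinate $z_j$ changed only if stopper $j$ was updated. This requires a positive residual or $\beta_j>0$. In either case $z_j$ was within $O(r_j)$ of $H_j$ before the first such update, and it stayed so afterwards. Hence $\mu_j$ changed by $O(\delta_j)$.

It follows that $|y_j|=\mu_j+O(\delta_j)$. The most recently updated member has residual $O(\delta_j)$. The other member, which we call the *leader*, has residual $2\mu_j+O(\delta_j)\in(0,3r_j]$.

**Step 3: the greedy choice.** The leader has score $2\mu_j+O(\delta_j)$. Pair $j-1$ has score $F+O(\delta_j)$, and it strictly beats every pair $l<j-1$ because its norm is smaller.

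By Eq. (12)–(14), one of these two scores is at least $r_{j-1}-O(\delta_j)$. This holds for the leader when $\alpha_j\le d_j/2$, and for pair $j-1$ otherwise. Since $r_{j-1}-r_j\ge\kappa j\delta_j$, no example with score at most $r_j+O(\delta_j)$ can be selected. This excludes the following examples:

* the pairs $i>j$, by Eq. (15);
* the most recently updated member of pair $j$;
* the stoppers $l<j$, which have zero variables and negative residuals;
* stopper $j$ when its residual is non-positive, by (I2).

The selected example is therefore an anchor, a stopper with index at least $j$, the leader, or a member of pair $j-1$. By Step 1 its update is unobstructed, so (I1) is preserved.

The score of the leader minus the score of pair $j-1$ is

$$\frac{2r_j}j\Big(1-\frac{\alpha_j}{d_j}\Big)+\Big(2+\frac{q_j}{p_j}\Big)\pi+O(\delta_j).$$

By Eq. (12), pair $j-1$ can be selected only if $\alpha_j\ge d_j(1-O(1/j))$. Likewise, the leader can be selected only if $\alpha_j\le d_j(1+O(1/j))$. Its update adds at most $3r_j=O(d_j/j)$ to $\alpha_j$. This preserves the last claim of (I3).

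When pair $j-1$ is selected, we thus have $\alpha_j=d_j(1+O(1/j))$. Eq. (12)–(14) then give $|y_j|=r_{j-1}/2+O(\delta_j)$ and $F=r_{j-1}+O(\delta_j)$. These are the claims of the lemma about the end of stage $j$. The first update of pair $j-1$ has size at most $2r_j$, so (I3) also holds at the start of stage $j-1$.

**Step 4: preservation of (I2).** An anchor update sets $\omega=0$ and changes no $z_i$. Any other selected example has score at most $5r_j$. By Step 1 and the greedy rule, $|\omega|\le5r_j$ before its update. The update changes $\omega$ by at most $5r_jJ^{-2}$, so $|\omega|\le6r_j$ afterwards.

An update of stopper $i$ sets its residual to zero. Afterwards $|z_i-H_i|\le6r_jJ^{-2}$, and the other coordinates $z_l$ are unchanged.

A selected member of a pair has score at most $3r_j$, and so every stopper has score at most $3r_j$ as well. By Step 1, before the update we have $|z_i-H_i|\le3r_j+O(\delta_j)$ for $i>j$, and $z_j\le H_j+3r_j+O(\delta_j)$. The update changes each of these coordinates by $O(\delta_j)$, so the bounds $4r_j$ hold afterwards.

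If the leader was updated, then $z_j$ increased, and its lower bound persists. If pair $j-1$ was updated, then $\beta_j>0$, and hence $|z_j-H_j|\le4r_j$ afterwards. In this case we also have $\beta_{j-1}=0$ and $z_{j-1}\le2p_{j-1}r_j\le H_{j-1}$. Since $r_j<r_{j-1}$, (I2) holds for stage $j-1$.

This completes the induction. Every iteration of stage $j$ has score at least $r_j/2$, and the dual objective is bounded. Hence each stage ends. ∎
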